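# Sharp limits on the agreement between the bootstrap world and the original world in location models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric bootstrap sample of size $m$ is drawn from a location model in $R^d$ fitted to $n$ observations. The error density is known and its coordinates may be dependent. The law of this sample is compared with that of $m$ genuine observations, for the best estimate at its least favourable location. The supremum over all densities of (i) the expected overlap, for $m=n$, equals $1/2$ if and only if $d\ge3$, and (ii) the expected Hellinger affinity equals $n/(n+m)$ if $d\ge12$, or if $d\ge8$ and $m\ge n$. The number 8 cannot be lowered. One family of models approaches these values in all dimensions simultaneously.

For log-concave densities and $m=n$, the expected overlap is at most $0.909^d$, and no base below $0.894$ is possible.

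*MSC:* primary 62F40; 62C20; secondary 60E15; 62H12

*Keywords:* Bootstrap world; Hellinger affinity; Location model; Minimax lower bound; Model dimension; Rearrangement

## 1. Introduction

The parametric bootstrap (Efron, 1979) replaces the law of the sample, the *original world*, by a fitted law, the *bootstrap world*. Yatracos (2002, Proposition 2) used a theorem of Shepp (1965) to give conditions under which the two worlds are singular in a location model with infinitely many i.i.d. error coordinates. He remarked that results obtained under independence should not be expected to improve under dependence.

This leaves several questions. Can dependence keep the two worlds together as the dimension grows? How close can they be when both the model and the estimate are chosen as favourably as possible? For which dependent models is separation unavoidable?

It is shown that dependence can prevent separation, and that there is an exact limit to what it can achieve. Let the error have any Lebesgue density on $R^d$, $d\ge3$, and let the bootstrap sample have the size $n$ of the original sample. Then, for every estimate, the supremum over locations of the expected total variation distance between the worlds is at least $1/2$. The constant is best possible for each $n$ and each $d\ge3$, and the statement fails for $d=1,2$.

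For bootstrap samples of size $m$, the best possible expected Hellinger affinity is $n/(n+m)$, provided $d\ge12$, or $d\ge8$ and $m\ge n$ (Proposition 2). Taking $m=1$, every such location family with $d\ge12$ has minimax plug-in total variation risk at least $1/(n+1)$, and this cannot be improved.

The models approaching these limits also exist for $d=\infty$, where their two worlds are almost surely not singular (Example 2). For log-concave errors, Yatracos's expectation is confirmed: when $m=n$, the worlds separate exponentially fast in $d$, uniformly in $n$ and whatever the dependence (Proposition 3).

## 2. The setting, the earlier work and the approach

### 2.1. The setting

The observations are $X_i=\theta+W_i$, $i=1,\dots,n$, with $\theta\in R^d$ unknown and $W_i$ i.i.d. with known density $f$. The law of $m$ observations is $F_{m,\theta}$, and the bootstrap sample is drawn from $F_{m,\hat\theta}$, where $\hat\theta$ is any estimate. The *overlap* and the *affinity* of two densities are

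$$\omega(g_1,g_2)=\int\min(g_1,g_2),\qquad \rho(g_1,g_2)=\int\sqrt{g_1g_2}.$$

The total variation distance is $1-\omega$ and the squared Hellinger distance is $2(1-\rho)$. Write $\omega_m(h)$ and $\rho_m(h)$ for the overlap and the affinity of $F_{m,0}$ and $F_{m,h}$. Then $\omega_1^m\le\omega_m\le\rho_m=\rho_1^m$. The best agreement that can be guaranteed is

$$O_{n,m}(f)=\sup_{\hat\theta}\inf_\theta E_\theta\,\omega_m(\hat\theta-\theta),\qquad A_{n,m}(f)=\sup_{\hat\theta}\inf_\theta E_\theta\,\rho_m(\hat\theta-\theta),$$

and $O_{n,m}\le A_{n,m}$. Below, $\|\cdot\|$ is the Euclidean norm, $|C|$ is the volume of $C$, and a prime on a random element denotes an independent copy.

A classical spherical mean is needed. Let $e$ be a unit vector, $\xi$ be uniform on the unit sphere of $R^d$, and $K_{d,a}(s)=E\|e+s\xi\|^{-2a}$, where $0<2a<d-1$. For $0<s\le1$,

$$K_{d,a}(s)=\sum_{j\ge0}\frac{(a)_j\,(a+1-d/2)_j}{(d/2)_j\,j!}\,s^{2j},\qquad K_{d,a}(1/s)=s^{2a}K_{d,a}(s),\tag{1}$$

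with $(a)_j$ the rising factorial. The series is Pizzetti's mean value expansion, computed from $\Delta\|x\|^{-2a}=4a(a+1-d/2)\|x\|^{-2a-2}$.

### 2.2. The earlier work and the approach

Shepp's theorem and its quantitative complements (Bobkov, 1999) concern product measures. Axelrod et al. (2022) study the related problem of producing an enlarged sample that passes for a genuine one. They obtain lower bounds for general product models and for particular dependent ones. Koltchinskii and Wahl (2021) give minimax bounds, up to constants, for the location and its functionals in regular log-concave families. The two-point method of Le Cam (1973) needs no regularity, and Compton and Valiant (2025) examine when it is nearly attainable for univariate location. These results do not determine the supremum of $O_{n,m}$ or $A_{n,m}$ over all densities, and we know of no earlier determination.

The value $n/(n+m)$ has a simple explanation. Suppose that each observation has a random precision shared by its coordinates, and that different precisions are of very different orders. The estimate can be as accurate as the most precise of the $n$ observations. Its error is detected only if one of the $m$ new observations is more precise still, which has probability $m/(n+m)$. Example 2 makes this rigorous.

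To show that no model does better, the problem is reduced to an inequality for a single density, that of the estimation error. Rearrangement then gives a problem about two independent radii.

## 3. Examples

Examples 1 and 3 show that restrictions on $d$ are needed. Example 2 shows that the bounds are sharp.

**Example 1.** Let $f$ be standard normal and $\hat\theta=\bar X$, so that $N=\sqrt n(\hat\theta-\theta)$ is standard normal. Then

$$E\rho_m(\hat\theta-\theta)=E\exp\{-m\|N\|^2/(8n)\}=\{1+m/(4n)\}^{-d/2}.$$

For $m=n$ and $d\le6$ this exceeds $1/2$. With $N_0$ an independent standard normal variable,

$$E\omega_n(\hat\theta-\theta)=P(|N_0|>\|N\|/2)=P(B>1/5),\qquad B\sim\mathrm{Beta}(1/2,d/2).$$

This equals $(2/\pi)\arctan2>1/2$ for $d=1$, and $1-1/\sqrt5>1/2$ for $d=2$. Its $d$th root tends to $2/\sqrt5=0.8944\ldots$ as $d\to\infty$.

**Example 2.** Fix $0<\alpha<1$. Let $S$ be standard exponential and $U_0,U_1,\dots$ be uniform on $(0,1)$, all independent. Let $f_\alpha$ be the density of the vector with coordinates $S^{j/\alpha}U_j$, $1\le j\le d$. Take for $\hat\theta$ the coordinatewise minimum of the observations. Then $0\le\hat\theta_j-\theta_j\le M^{j/\alpha}$, where $M$, the smallest of the $n$ values of $S$, is exponential with rate $n$.

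Suppose $0\le h_j\le s^{j/\alpha}$ for all $j$, and put $y=(s/S)^{1/\alpha}$. Given $S$, the error is uniform on a box. The overlap of this law with its translate by $h$ is at least $\prod_j(1-y^j)_+\ge(1-2y)_+$. Mixing over $S$ cannot decrease the average overlap. Hence, by Jensen's inequality,

$$\omega_1(h)\ge P(U_0>2y)=E\exp\{-s(2/U_0)^\alpha\}\ge e^{-c_\alpha s},\qquad c_\alpha=\frac{2^\alpha}{1-\alpha}.$$

Thus $\omega_m(\hat\theta-\theta)\ge\exp(-c_\alpha mM)$, and

$$O_{n,m}(f_\alpha)\ge\frac{n}{n+c_\alpha m}\quad\text{for all }n,m,d.\tag{2}$$

Note that $c_\alpha\to1$ as $\alpha\to0$. The calculation is unchanged for $d=\infty$, with overlap defined as one minus total variation distance, so there too the worlds are almost surely not singular. For finite $d$ one may use instead the exchangeable coordinates $S^{1/\alpha}U_j$, and then $c_\alpha=d^\alpha/(1-\alpha)$.

**Example 3.** Let $d=7$, $n=m=1$ and $\hat\theta=X_1$. Let $W$ be spherically symmetric with $\log\|W\|\sim N(0,\sigma^2)$. We show that $E\rho_1(W)>1/2$ for large $\sigma$.

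In $E\rho_1(W)=\iint f(h)\sqrt{f(x)f(x+h)}\,dx\,dh$, put $s=\|h\|/\|x\|$ and $D=\|e+s\xi\|$. The integral over $\log\|x\|$ is Gaussian, and evaluating it gives

$$2\sqrt\pi\,\sigma\left\{E\rho_1(W)-\tfrac12\right\}=\int_0^\infty E\left[D^{-7/2}e^{-\frac{(\log D)^2}{8\sigma^2}-\frac{(\log s-\frac12\log D)^2}{4\sigma^2}}-1_{\{s<1\}}e^{-\frac{(\log s)^2}{4\sigma^2}}\right]\frac{ds}s.$$

For $s<1/2$ the bracket is $O(s)$ uniformly in $\sigma\ge1$, because $\log D=O(s)$. For $s\ge1/2$ it is dominated by $D^{-7/2}+1_{\{s<1\}}$, which is integrable by (1). As $\sigma\to\infty$, the right side therefore tends to

$$J=\int_0^\infty\{K_{7,7/4}(s)-1_{\{s<1\}}\}\,\frac{ds}s .$$

By (1), $K_{7,7/4}(s)=1-\sum_{j\ge1}b_js^{2j}$ on $(0,1]$, with all $b_j>0$ and $b_1=3/8$. Gauss's summation formula gives

$$K_{7,7/4}(1)=\frac{\Gamma(7/2)\Gamma(5/2)}{\Gamma(7/4)\Gamma(17/4)}=\frac{16\sqrt2}{39}>0.58,$$

so $\sum_{j\ge2}b_j<0.045$. Using the second identity in (1) on $(1,\infty)$,

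$$2J=\frac47-\sum_{j\ge1}b_j\left(\frac1j+\frac1{j+7/4}\right)>\frac47-\frac{45}{88}-0.045>0 .$$

## 4. Two geometries

### 4.1. A geometry for the estimation error

Let $\delta$ stand for either $\omega$ or $\rho$. For a density $\nu$ on $R^d$, put $\delta^\nu(h)=\delta(\nu,\nu(\cdot+h))$.

As in the classical minimax arguments for location (Girshick and Savage, 1951), let $\Theta$ be uniform on $[0,L]^d$ and, given $\Theta$, let the sample $X$ have law $F_{n,\Theta}$. Denote their joint density by $q(x,\theta)$, and put $q_h(x,\theta)=q(x,\theta-h)$.

**Lemma 1.** *For every estimate, $Z=\hat\theta(X)-\Theta$ has a density $\nu$, and*

$$\delta_n(h)-\varepsilon_L\le\delta(q,q_h)\le\delta^\nu(h)\quad\text{for all }h,$$

*where $\varepsilon_L$ depends on neither $h$ nor $\hat\theta$, and $\varepsilon_L\to0$ as $L\to\infty$.*

**Proof.** Integrating first over $x$ gives $\delta(q,q_h)=\delta_n(h)\prod_j(1-|h_j|/L)_+$. The product tends to one uniformly on bounded sets, and $\delta_n(h)\to0$ as $\|h\|\to\infty$. This proves the first inequality.

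Next, $\nu(z)=\int q(x,\hat\theta(x)-z)\,dx$, and $\nu(z+h)$ is the same integral with $q_h$ in place of $q$. The minimum of two integrals is at least the integral of the minimum. The same holds for the geometric mean, by the Cauchy–Schwarz inequality. Integration over $z$ proves the second inequality. □

### 4.2. A spherical geometry for a density and its translates

For $g\ge0$ with level sets of finite volume, $g^*$ denotes the symmetric decreasing rearrangement: $\{g^*>t\}$ is the centred ball with the volume of $\{g>t\}$.

**Theorem 1** (Riesz; see Lieb and Loss, 2001, Theorem 3.7). *For such functions $w$ and $g$,*

$$\iint w(h)g(x)g(x+h)\,dx\,dh\le\iint w^*(h)g^*(x)g^*(x+h)\,dx\,dh.$$

Define $k_3(s)=(1-s/2)_+$, $k_8=K_{8,2}$ and $k_{12}=K_{12,3}$. For the last two, the series (1) terminates:

$$k_8(s)=1-\tfrac12s^2,\qquad k_{12}(s)=1-s^2+\tfrac27s^4\qquad(s\le1).$$

**Lemma 2.** *Let $\nu$ be a density on $R^d$, let $Z^*$ have density $\nu^*$, and let $w\ge0$ be integrable. Then*

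$$\int w(h)\,\delta^\nu(h)\,dh\le\int w^*(h)\,E\,k(\|h\|/\|Z^*\|)\,dh\tag{3}$$

*in each of the following cases:*

(a) *$\delta=\omega$, $k=k_3$ and $d\ge3$;*

(b) *$\delta=\rho$, $k=k_8$ and $d\ge8$;*

(c) *$\delta=\rho$, $k=k_{12}$ and $d\ge12$.*

**Proof.** For $\rho$, apply Theorem 1 to $g=\sqrt\nu$. For $\omega$, apply it to $g=1_{\{\nu>t\}}$ and integrate over $t$. In both cases $\int w\,\delta^\nu\le\int w^*\delta^{\nu^*}$. It remains to bound $\delta^{\nu^*}(h)$ for $h\ne0$.

Representing $\xi$ as a normalised Gaussian vector shows that $|\xi_1|$ decreases stochastically with $d$. For $d=3$ it is uniform on $(0,1)$.

For (a), use

$$\min\{\nu^*(x),\nu^*(x+h)\}\le\nu^*(x)1_{\{\|x+h\|\le\|x\|\}}+\nu^*(x+h)1_{\{\|x\|<\|x+h\|\}}.$$

By spherical symmetry, the right side integrates to $P\{|\xi_1|>\|h\|/(2\|Z^*\|)\}$, with $\xi$ independent of $Z^*$. For $d\ge3$ this is at most $Ek_3(\|h\|/\|Z^*\|)$.

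For (b) and (c), use the weighted arithmetic–geometric mean inequality, as in Schur's test:

$$2\sqrt{\nu^*(x)\nu^*(x+h)}\le\nu^*(x)\frac{\|x\|^{2a}}{\|x+h\|^{2a}}+\nu^*(x+h)\frac{\|x+h\|^{2a}}{\|x\|^{2a}}.$$

Each term on the right integrates to $EK_{d,a}(\|h\|/\|Z^*\|)$. The function $(1+s^2+2st)^{-a}+(1+s^2-2st)^{-a}$ increases in $t\in[0,1)$, so $K_{d,a}(s)$ decreases with $d$. Take $a=2$ for (b) and $a=3$ for (c). □

The kernels $k_3$ and $k_8$ take values in $[0,1]$ and satisfy

$$k(s)+k(1/s)\le1.\tag{4}$$

For $k_3$ this follows from $s+1/s\ge2$. For $k_8$ and $s\le1$, the sum equals

$$(1-\tfrac12s^2)(1+s^4)=1-\tfrac12s^2(1-s^2)^2.$$

The third kernel satisfies

$$k_{12}(s)\le(1+\tfrac94s^4)^{-1}.\tag{5}$$

To see this, put $Q(x)=1-x+\frac27x^2$. On $[0,1]$, $xQ(x)$ is largest at $x=(7-\sqrt7)/6$, where it is below $0.31$, and $x^3Q(x)$ increases to $2/7$. For $s\le1$ and $x=s^2$, (5) is equivalent to $\frac27x+\frac94xQ(x)\le1$. For $s\ge1$ and $x=s^{-2}$, it is equivalent to $x^3Q(x)+\frac94xQ(x)\le1$. Both follow from $\frac27+\frac94(0.31)<1$.

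## 5. Confirming the limits suggested by the examples

One more inequality is needed for bootstrap samples smaller than the original sample.

**Lemma 3.** *Let $Y$ be a positive random variable and $G(y)=E\{Y/(Y+2y)\}$. Then $E\,G(Y)^p\le1/(1+p)$ for every $p>0$.*

**Proof.** By approximation and bounded convergence, assume that $Y$ takes finitely many values. Represent it by a nonincreasing step function $y(u)$ on $(0,1)$, and put

$$g(u,v)=\frac{y(v)}{y(v)+2y(u)},\qquad G_t(u)=\int_0^tg(u,v)\,dv,\qquad\Psi(t)=\int_0^tG_t(u)^p\,du .$$

The function $\Psi$ is continuous and piecewise smooth, $\Psi(0+)=0$ and $\Psi(1)=EG(Y)^p$. It suffices to show $d\Psi/dt\le t^p$ away from the jumps of $y$. Since $G_t(u)\le G_t(t)$ for $u\le t$,

$$\frac{d\Psi}{dt}=G_t(t)^p+p\int_0^tg(u,t)G_t(u)^{p-1}du\le G_t(t)^p(1+pI),\qquad I=\int_0^t\frac{g(u,t)}{G_t(u)}\,du.\tag{6}$$

Fix $t$, and for $u\le t$ let $r_u=y(t)/y(u)\in(0,1]$. Then $g(u,t)=r_u/(r_u+2)$ and $g(t,u)=1/(1+2r_u)\in[1/3,1)$. Hence $G_t(t)=t/(1+b)$ for some $0<b\le2$.

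With $z=g(t,v)$ one has $g(u,v)=r_uz/\{1-(1-r_u)z\}$, which is convex in $z$. The average of $z$ over $v\in(0,t)$ is $1/(1+b)$, so Jensen's inequality gives $G_t(u)\ge tr_u/(r_u+b)$. Therefore

$$I\le\frac1t\int_0^t\frac{r_u+b}{r_u+2}\,du=\frac b2+\left(1-\frac b2\right)\frac1t\int_0^t\frac{r_u}{r_u+2}\,du .$$

Also $r_u/(r_u+2)\le r_u/(1+2r_u)=\{1-g(t,u)\}/2$, whose average is $b/\{2(1+b)\}$. Using $b\le2$,

$$I\le\frac{b(4+b)}{4(1+b)}\le\frac{2b}{2+b}\le\log(1+b).$$

Now (6) gives $d\Psi/dt\le t^p(1+b)^{-p}e^{pI}\le t^p$. □

**Proposition 1.** *Let $Z$ have any density $\nu$ on $R^d$. Then,*

(a) *$E\,\omega^\nu(Z)\le1/2$ if $d\ge3$;*

(b) *$E\,\rho^\nu(Z)^p\le1/(1+p)$ if $d\ge8$ and $p\ge1$, or if $d\ge12$ and $p>0$.*

**Proof.** Consider first cases (a) and (b) of Lemma 2. Fix $0\le t<1$, and let $w=\nu1_{\{\delta^\nu>t\}}$ and $\beta=\int w$. Since $w^*\le\nu^*$, we may write $w^*(h)=\chi(\|h\|)\nu^*(h)$ with $0\le\chi\le1$. With $R=\|Z^*\|$, we have $E\chi(R)=\beta$. By (3),

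$$\int w\,\delta^\nu\le E[\chi(R)\chi(R')k(R/R')]+E[\chi(R)\{1-\chi(R')\}k(R/R')].$$

The first term is at most $\beta^2/2$, by (4) and the exchangeability of $R,R'$. The second is at most $\beta(1-\beta)$. Thus

$$E\{\delta^\nu(Z)-t\}_+\le(1-t)\beta-\beta^2/2\le(1-t)^2/2.$$

Taking $t=0$ proves (a), and (b) for $p=1$. For $p>1$, multiply by $p(p-1)t^{p-2}$ and integrate over $(0,1)$ to obtain $E\delta^\nu(Z)^p\le1/(1+p)$.

Now let $d\ge12$ and $p<1$. Let $T$ have density $t\mapsto|\{\nu>t\}|$ on $(0,\infty)$, and put $C=\{\nu>T\}$. We may take $Z$, given $T$, to be uniform on $C$. Let $R_0$ be the radius of a ball of volume $|C|$, and let $U$ be uniform on the unit ball and independent of $T$. Then $R_0U$ has density $\nu^*$.

Put $Y=R_0^4$ and $\eta=\|U'\|^4/\|U\|^4$. Apply (3) with $w=1_C/|C|$, and then (5):

$$E[\rho^\nu(Z)\mid T]\le E\left[k_{12}\left(\frac{R_0\|U\|}{R_0'\|U'\|}\right)\,\middle|\,T\right]\le E\left[\frac{\eta Y'}{\eta Y'+\frac94Y}\,\middle|\,T\right].$$

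The last ratio is increasing and concave in $\eta$. The variable $\eta$ is independent of $(T,Y')$, and $E\eta=d^2/(d^2-16)\le9/8$. Hence $E[\rho^\nu(Z)\mid T]\le G(Y)$. By conditional Jensen's inequality and Lemma 3,

$$E\rho^\nu(Z)^p\le EG(Y)^p\le1/(1+p).\qquad\square$$

The main result follows.

**Proposition 2.** *Let the suprema be over all densities $f$ on $R^d$, and let $n,m\ge1$. Then,*

(a) *$\sup_fO_{n,n}(f)=1/2$ if $d\ge3$, and $\sup_fO_{n,n}(f)>1/2$ if $d\le2$;*

(b) *if $d\ge12$, or if $d\ge8$ and $m\ge n$,*

$$\sup_fO_{n,m}(f)=\sup_fA_{n,m}(f)=\frac n{n+m};$$

(c) *$\sup_fA_{1,1}(f)>1/2$ for every $d\le7$.*

**Proof.** Put $p=m/n$, so that $\rho_m=\rho_n^p$. Under the conditions of (b), Lemma 1 and Proposition 1 give, for every estimate,

$$\inf_\theta E_\theta\rho_m(\hat\theta-\theta)\le E\rho_m(Z)\le E\{\rho^\nu(Z)+\varepsilon_L\}^p\le\frac n{n+m}+o(1)\tag{7}$$

as $L\to\infty$. The remainder is uniform in $\hat\theta$, since $t^p$ is uniformly continuous on $[0,2]$. Hence $O_{n,m}\le A_{n,m}\le n/(n+m)$. The same argument with $\omega$ and $p=1$ gives $O_{n,n}\le1/2$ for $d\ge3$.

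Letting $\alpha\to0$ in (2) gives the matching lower bounds. The strict inequalities in (a) and (c) follow from Examples 1 and 3. □

**Remark 1.** Dependence is essential in Example 2. Suppose the coordinates are independent, with arbitrary marginal densities, and split them into blocks of twelve and a remainder. The posterior of $\Theta$ and the affinity both factor over the blocks, and hence so does $\sup_{\hat\theta}E\rho_m(Z)$. Applying (7) to each full block gives $A_{n,m}(f)\le\{n/(n+m)\}^{\lfloor d/12\rfloor}$.

It is shown next that, for $m=n$, log-concavity also forces exponential separation. Two known inequalities are used. The use of the second to obtain concentration for log-concave laws follows Bobkov and Madiman (2011).

**Theorem 2** (Beckner, 1975; Brascamp and Lieb, 1976). *Let $0<t_i<1$ and $t_1+t_2+t_3=2$. For nonnegative functions $g_i$ on $R^d$,*

$$\iint g_1(h)g_2(y)g_3(y-h)\,dy\,dh\le\prod_{i=1}^3\left\{\frac{(1-t_i)^{1-t_i}}{t_i^{t_i}}\right\}^{d/2}\|g_i\|_{L^{1/t_i}}.$$

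**Theorem 3** (Borell, 1973). *If $\phi$ is log-concave and integrable on $(0,\infty)$, then $a\mapsto\Gamma(a)^{-1}\int_0^\infty t^{a-1}\phi(t)\,dt$ is log-concave on $(0,\infty)$.*

**Proposition 3.** *For all $n,d\ge1$ and every log-concave density $f$ on $R^d$,*

$$O_{n,n}(f)\le0.909^d.$$

*The base cannot be replaced by a number below $2/\sqrt5=0.8944\ldots$.*

**Proof.** The density $q$ of Section 4.1 is now log-concave. For real $u$, put

$$C(x,u)=\{\theta:q(x,\theta)>e^{-u}\},\qquad V(x,u)=|C(x,u)|,\qquad d\mu=e^{-u}\,du\,dx.$$

Give $(x,u,\theta)$ the density $e^{-u}1_{C(x,u)}(\theta)$. Then $(x,\theta)$ has density $q$, and $(x,u)$ has law $V\,d\mu$. Given $(x,u)$, the error $Z$ is uniform on $\hat\theta(x)-C$. Moreover,

$$\omega(q,q_h)=\int|C\cap(C+h)|\,d\mu=E\{|C'\cap(C'+h)|/V'\}.$$

Let $0<\tau<1$. Apply Lemma 1, and then Theorem 2 to three indicators with $t_1=1-\tau$ and $t_2=t_3=(1+\tau)/2$:

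$$E\omega_n(Z)-\varepsilon_L\le E\,\frac1{VV'}\int_{\hat\theta-C}|C'\cap(C'+h)|\,dh\le\left\{\frac{2^\tau\tau^{\tau/2}}{(1+\tau)^{(1+\tau)/2}}\right\}^dEV^{\tau}\,EV^{-\tau}.\tag{8}$$

The set $\{(x,u,\theta):\theta\in C(x,u)\}$ is convex. By the Brunn–Minkowski inequality, $V^{1/d}$ is concave where it is positive. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\phi(t)=\mu(V^{1/d}>t)$ is log-concave on $(0,\infty)$. It is finite and tends to zero, since $\phi(t)\le t^{-d}$, and is therefore integrable.

Put

$$\Lambda(a)=\int V^{a/d}\,d\mu=a\int_0^\infty t^{a-1}\phi(t)\,dt.$$

By Theorem 3, $\Lambda(a)/\Gamma(a+1)$ is log-concave. So is $\Gamma(a+1)/a^a$, whose logarithm has second derivative $\sum_{j\ge1}(a+j)^{-2}-1/a<0$. Thus $\Lambda(a)/a^a$ is log-concave. Since $\Lambda(d)=1$,

$$EV^\tau\,EV^{-\tau}=\Lambda(d+\tau d)\,\Lambda(d-\tau d)\le\{(1+\tau)^{1+\tau}(1-\tau)^{1-\tau}\}^d.$$

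Insert this in (8) and let $L\to\infty$ to obtain

$$O_{n,n}(f)\le\{2^\tau\tau^{\tau/2}(1+\tau)^{(1+\tau)/2}(1-\tau)^{1-\tau}\}^d.$$

At $\tau=1/6$ the base is $0.9086\ldots$. The last assertion follows from Example 1. □

## 6. Discussion

Large dimension alone does not make the two worlds singular. Independent or log-concave errors do force separation, but a precision shared by the coordinates keeps the expected overlap near one half for $m=n$, even in infinite dimension. In every finite dimension $d\ge3$, no choice of density and estimate can guarantee more.

The bounds concern the laws of whole samples. A particular statistic can still be bootstrapped well. For an equivariant estimate, for example, the bootstrap reproduces the law of $\hat\theta-\theta$ exactly.

Some cases remain open. The supremum of $A_{n,m}$ is not determined here for $m<n$ and $8\le d\le11$. For $d\le7$ it exceeds $n/(n+m)$ when $m/n$ is small, by Example 1. We also do not know whether the normal value $2/\sqrt5$ is the best base in Proposition 3.

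## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

Beckner, W., 1975. Inequalities in Fourier analysis. Ann. Math. 102, 159–182.

Bobkov, S.G., 1999. The size of singular component and shift inequalities. Ann. Probab. 27, 416–431.

Bobkov, S., Madiman, M., 2011. Concentration of the information in data with log-concave distributions. Ann. Probab. 39, 1528–1543.

Borell, C., 1973. Complements of Lyapunov's inequality. Math. Ann. 205, 323–331.

Brascamp, H.J., Lieb, E.H., 1976. Best constants in Young's inequality, its converse, and its generalization to more than three functions. Adv. Math. 20, 151–173.

Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1–26.

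Girshick, M.A., Savage, L.J., 1951. Bayes and minimax estimates for quadratic loss functions. Proc. Second Berkeley Symp. Math. Statist. Probab., 53–73.

Koltchinskii, V., Wahl, M., 2021. Functional estimation in log-concave location families. arXiv:2108.00263.

Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38–53.

Lieb, E.H., Loss, M., 2001. Analysis, 2nd Edition. American Mathematical Society, Providence.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Shepp, L.A., 1965. Distinguishing a sequence of random variables from a translate of itself. Ann. Math. Statist. 36, 1107–1112.

Yatracos, Y., 2002. Assessing the quality of bootstrap samples and of the bootstrap estimates obtained with finite resampling. Statist. Probab. Lett. 59, 281–292.
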